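# Limits of preconditioning for tensor methods in unconstrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Third-order tensor methods are cheap because their auxiliary problem is well conditioned relative to a reference function determined by the Hessian. We study how much of this saving survives at order $p$ in dimension $n$. Put $q=2\lfloor p/2\rfloor$. First, we show that a semialgebraic family of reference functions giving all auxiliary problems a uniformly bounded relative condition number has at least $\binom{n+q}{q}-n-1$ parameters. This bound is attained for $p=3$, and for even $p$ it leaves no saving at all. Second, we allow an arbitrary deterministic preconditioner. It stores a record of the model and must return, for every unit gradient, a direction yielding a fraction $1/\alpha$ of the optimal decrease. For fixed $p\ge4$, polynomially bounded models, and $\alpha$ between a constant and $n^{(q-2)/(2q-2)}$, the optimal size of the record is $n^q/\alpha^{2q-2}$ bits, up to logarithmic factors. The upper bound counts memory only. It rests on a new inequality for the derivatives of convex polynomials.

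**Keywords** Tensor methods · Convex polynomials · Relative smoothness · Preconditioning · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 52A23

## 1 Introduction

**Motivation** Nesterov [10] proved that a sufficiently regularized Taylor polynomial of a convex function is convex. For order three, he also showed how to minimize it at the cost typical of second-order methods. His technique uses relative smoothness [3,9]. The nonlinear part $\omega$ of the model satisfies

$$\nabla^2\rho(h)\preceq\nabla^2\omega(h)\preceq\kappa\nabla^2\rho(h),\qquad h\in\mathbb R^n, \tag{1.1}$$

where $\kappa$ is an absolute constant and the *reference function* $\rho$ is a quadratic form plus a multiple of $\|h\|^4$. Thus a model with about $n^3$ coefficients is preconditioned by about $n^2$ numbers. Section 6 of [10] asks about polynomials of higher degree. We determine how far this preconditioning can be extended to them.

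Several related results are known. Models built from derivatives of even order were used in [1,11]. Quadratic preconditioners for structured convex quartic problems were constructed in [5]. The sharpest bounds concern sums of $q$th powers of linear forms. Up to a constant factor, such a sum can be replaced by one with about $n^{q/2}$ terms [4]. Li, Wang and Woodruff [8] showed that the resulting $n^{q/2+1}$ bits are necessary, up to logarithms, for approximating all its values. We know of no stronger lower bound for general convex forms. We prove that for them the correct exponent is $q$, and we find the dependence on the approximation factor.

In Sect. 2 we count the real parameters of reference functions. For even $p$, no semialgebraic family satisfying (1.1) with a uniform $\kappa$, however large, has fewer parameters than the model itself. For odd $p$, at most the highest derivative can be saved.

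In Sect. 3 we drop condition (1.1) and ask only for a good descent direction, computed deterministically from a stored record. For $p\ge4$ we prove a lower bound on the size of the record, valid even with exact line search. For example, at orders four and five, a constant fraction of the optimal decrease requires $\Omega(n^4)$ bits. With the memory of a second-order method, the guaranteed fraction is at most $n^{-1/3}$, up to logarithms.

In Sect. 4 we bound the higher derivatives of a convex polynomial by its averaged Hessian. In Sect. 5 we deduce that, for polynomially bounded models, the lower bound is tight up to logarithms. Sect. 6 discusses the scope of these results.

**Notations and generalities** We use the standard Euclidean norm on $\mathbb R^n$ and the spectral norm for matrices. The Frobenius norm of a tensor is $\|\cdot\|_F$. We fix $p\ge2$ and put

$$q=2\lfloor p/2\rfloor,\qquad d_{p+1}(h)=\tfrac1{p+1}\|h\|^{p+1}.$$

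The letters $C,c$ denote positive constants that depend only on $p$, or on the degree of the polynomials involved. They may change from line to line.

After a shift and a scaling, the model of [10] is centered at the origin and has regularization parameter $M=(p-1)!$. Its nonlinear part is

$$\omega(h)=\sum_{k=2}^p\tfrac1{k!}D^kf(0)[h]^k+d_{p+1}(h). \tag{1.2}$$

Let $\mathcal W_p$ be the set of functions (1.2) generated by convex $f$ whose $p$th derivative has Lipschitz constant $L_p\le M/2$. They are convex by [10, Theorem 1]. All our difficult examples have $L_p=0$, so increasing the ratio $M/L_p$ does not affect the lower bounds.

With $s=-\nabla f(0)$, the optimal decrease of the model and its optimal decrease along a direction $h$ are

$$\Delta_\omega(s)=\max_{h}\{\langle s,h\rangle-\omega(h)\},\qquad \Delta_\omega(s,h)=\max_{\tau\in\mathbb R}\{\tau\langle s,h\rangle-\omega(\tau h)\}.$$

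We often use the equivalence of norms on univariate polynomials of bounded degree. In particular, let $F$ belong to $\mathcal W_p$, or be a convex polynomial with $F(0)=0$ and $\nabla F(0)=0$. On $[0,1]$, the function $\tau\mapsto F(\tau h)$ is a polynomial with values in $[0,F(h)]$. Hence each homogeneous component of $F$ has absolute value at most $CF(h)$ at $h$, and

$$F(\tau h)\le C\tau^2F(h)\quad(|\tau|\le2),\qquad F(h)\le\langle\nabla F(h),h\rangle\le CF(h). \tag{1.3}$$

## 2 Reference functions for tensor approximations

A count of real parameters needs a regularity assumption, since a single real number can encode many. We call a set or function *definable* if it is definable in a fixed o-minimal expansion of the real field. The reader may think of semialgebraic objects. Exponentials and logarithms can also be allowed.

We use the following facts [6]. First-order formulas preserve definability, and a definable family of nonempty sets has a definable selection. Definable maps do not increase dimension. If all nonempty fibers of such a map have dimension $j$, then the dimensions of its domain and image differ by $j$. Finally, $\dim(\overline Z\setminus Z)<\dim Z$ for every nonempty definable set $Z$.

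Fix $\kappa\ge1$. For a convex cone $\mathcal K$, write $F\sim G$ if both $\kappa F-G$ and $\kappa G-F$ belong to $\mathcal K$. This is a bound on the distance in Thompson's metric.

**Lemma 1** *Let $\mathcal K$ be a closed pointed definable convex cone, and let $Z\subseteq\mathcal K$ be definable. Assume that for every $F\in\mathcal K$ there is $G\in Z$ with $G\sim F$. Then $\dim Z=\dim\mathcal K$.*

*Proof* We use induction on $N=\dim\mathcal K$. The case $N=0$ is clear. Note that if $F\sim G$, then $F$ and $G$ have the same minimal face, and $F\sim G$ also holds with respect to that face.

Let $Z'$ be the part of $Z$ in the relative interior of $\mathcal K$, and put $Z''=\overline{Z'}\cap\partial\mathcal K$. For $F\in\partial\mathcal K$, choose relatively interior points $F_i\to F$ and points $G_i\in Z'$ with $G_i\sim F_i$. Since $\mathcal K$ is pointed, the sequence $G_i$ is bounded. Any limit point $G$ satisfies $G\sim F$ and belongs to $Z''$. By induction, $Z''$ meets every proper face, and hence its relative interior, in a set of full dimension.

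Let $X_j$ be the set of boundary points whose minimal face has dimension $j$. Choose $j$ with $\dim X_j=N-1$, and consider

$$\Gamma=\{(F,G)\in X_j\times Z'':\ F\text{ and }G\text{ have the same minimal face}\}.$$

Every fiber over $F\in X_j$ has dimension $j$, and so does every nonempty fiber over $G$. Therefore $N-1+j=\dim\Gamma\le\dim Z''+j$. Since $Z''\subseteq\overline{Z'}\setminus Z'$, we get $\dim Z'\ge N$. □

**Theorem 1** *Let $\rho_\theta(h)$ be a definable function of $(\theta,h)\in\Theta\times\mathbb R^n$, and let $1\le\kappa<\infty$. Assume that for every $\omega\in\mathcal W_p$ there is $\theta\in\Theta$ such that $\omega-\rho_\theta$ and $\kappa\rho_\theta-\omega$ are convex. Then*

$$\dim\Theta\ge\binom{n+q}{q}-n-1. \tag{2.1}$$

*Proof* The right-hand side is the dimension of the space of polynomials of degree at most $q$ with zero affine part. Let $\mathcal K$ be the cone of convex polynomials in this space. It is closed, pointed and semialgebraic, and $\|h\|^2+\|h\|^q$ is an interior point. Every $F\in\mathcal K$ has $L_p=0$, so $F+d_{p+1}\in\mathcal W_p$.

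For each $\theta$ that serves some $G+d_{p+1}$ with $G\in\mathcal K$, select one such $G$ definably. The selected polynomials form a set $Z_0$ with $\dim Z_0\le\dim\Theta$. Put

$$Y=\{(\epsilon,\epsilon G):\epsilon>0,\ G\in Z_0\},\qquad Z=\{G:(0,G)\in\overline Y\}.$$

Then $Z\subseteq\mathcal K$ and $\dim Z\le\dim Y-1=\dim Z_0$.

Fix $F\in\mathcal K$. For each $\epsilon>0$, the function $F/\epsilon+d_{p+1}$ shares a reference function with some $G_\epsilon+d_{p+1}$, where $G_\epsilon\in Z_0$. Consequently, both functions

$$\kappa F-\epsilon G_\epsilon+(\kappa-1)\epsilon d_{p+1},\qquad \kappa\epsilon G_\epsilon-F+(\kappa-1)\epsilon d_{p+1}$$

are convex. Convexity of the first shows that the Hessians of $\epsilon G_\epsilon$ remain bounded on the unit ball as $\epsilon\to0$. Hence $\epsilon G_\epsilon$ has a limit point $G\in Z$, and $G\sim F$. Now apply Lemma 1. □

For $p=3$, bound (2.1) equals $n(n+1)/2$. It is attained by the reference function of [10, Lemma 4], with $\kappa=3+2\sqrt2$. For even $p$, it equals the number of free coefficients in (1.2). Thus the trivial choice $\rho=\omega$ already has the fewest possible parameters.

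## 3 Lower memory bounds for tensor steps

Condition (1.1) compares Hessians at every point, which is more than one useful step requires. We now consider a weaker task.

**Definition 1** An *$\alpha$-preconditioner with $S$ bits* consists of two arbitrary maps. The first assigns a string in $\{0,1\}^S$ to every $\omega\in\mathcal W_p$ with $\max_{\|h\|\le1}\omega(h)\le\Lambda$. The second receives this string and a unit vector $s$, and returns a direction $h$. We require that

$$\Delta_\omega(s,h)\ge\Delta_\omega(s)/\alpha$$

for all such $\omega$ and $s$. The least possible $S$ is denoted by $S_p(n,\alpha,\Lambda)$.

For $p=3$, the Hessian alone determines such a direction with $\alpha=\kappa$. Indeed, we have $\rho\le\omega\le\kappa\rho$ and $\rho(h/\kappa)\le\rho(h)/\kappa^2$, so it suffices to maximize $\langle s,h\rangle-\rho(h)$.

From now on $p\ge4$. For $K>0$ and unit vectors $a_1,\dots,a_m$, called *spikes*, define

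$$Q(h)=\|h\|^q+K\sum_{i=1}^m\big(\langle a_i,h\rangle^q-\gamma\|h\|^q\big), \tag{3.1}$$

where $\gamma$ is the mean of $\langle a,e_1\rangle^q$ over the unit sphere. The spherical mean of $Q$ is one.

Sums of powers of nearly orthogonal linear forms are also the difficult examples in [8]. Subtracting their mean lets us use about $n^{q-1}$ spikes instead of $n^{q/2}$. The same count is known as the capacity of associative memories [12]. Here we must also show that the subtraction preserves convexity.

Put $Q_j(h)=Q(h)-K\langle a_j,h\rangle^q$. We call $Q$ *admissible* if $\nabla^2Q_j(x)\succeq\frac12I$ for all $j$ and all unit $x$. An admissible form is convex and satisfies

$$Q(h)\ge K\langle a_j,h\rangle^q+\tfrac1{2q^2}\|h\|^q,\qquad j=1,\dots,m. \tag{3.2}$$

**Lemma 2** *There exist $K_0\ge8^q$ and $c_0\in(0,1]$, depending only on $q$, with the following property. If*

$$K\ge K_0,\qquad 1\le m\le\frac{c_0n^{q-1}}{K^2\ln K}, \tag{3.3}$$

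*then independent uniformly distributed spikes give an admissible form with probability at least $\frac12$.*

*Proof* For a unit vector $u$, the even moments of $\sqrt n\langle a_i,u\rangle$ do not exceed those of a standard normal variable. In particular, $\gamma\le Cn^{-q/2}$, so $K\gamma\le\frac12$ when $c_0$ is small. For unit $x,u$, put

$$\xi_i=\langle a_i,x\rangle^{q-2}\langle a_i,u\rangle^2\ge0,\qquad R_j(x,u)=\sum_{i\ne j}(\xi_i-\mathsf E\xi_i).$$

Then $\langle\nabla^2Q_j(x)u,u\rangle\ge\frac q2+q(q-1)KR_j(x,u)$. It suffices to prove that $R_j\ge-1/(2qK)$ for all $j,x,u$.

We have $\mathsf E\xi_i^4\le Cn^{-2q}$ and $\mathsf Ee^{n\xi_i/4}\le\mathsf Ee^{n\langle a_i,u\rangle^2/4}\le\sqrt2$. For every $\lambda\le n/8$, including all negative $\lambda$,

$$e^{\lambda\xi_i}\le1+\lambda\xi_i+\tfrac12\lambda^2\xi_i^2e^{n\xi_i/8}.$$

By the Cauchy–Schwarz inequality and independence, $\mathsf Ee^{\lambda R_j}\le\exp(Cm\lambda^2n^{-q})$. Take $\lambda=n/8$ for the upper tail, and optimize over $\lambda<0$ for the lower tail. For small $c_0$ and fixed $j,x,u$, we get

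$$\mathsf P\{R_j>64\ln K\}\le K^{-7n},\qquad \mathsf P\Big\{R_j<-\frac1{4qK}\Big\}\le\exp\Big(-\frac{cn^q}{mK^2}\Big)\le K^{-7n}.$$

Choose a $K^{-2}$-net of the sphere with at most $(3K^2)^n$ points. For large $K_0$, there are at most $K^{5n}$ pairs of net points, and $m\le K^n$. With probability at least $\frac12$, neither event occurs for any $j$ and any such pair.

Along a great circle in either variable, $R_j$ is a trigonometric polynomial of degree at most $q$. By Bernstein's inequality, its derivative is bounded by $q\max|R_j|$. Hence moving $(x,u)$ to the nearest pair of net points changes $R_j$ by at most $4qK^{-2}\max|R_j|$. For large $K_0$, this first gives $\max|R_j|\le128\ln K$, and then

$$R_j\ge-\frac1{4qK}-\frac{512q\ln K}{K^2}\ge-\frac1{2qK}.\qquad\square$$

For an admissible $Q$, define the norm $N_Q(h)=Q(h)^{1/q}+\|h\|$, and let $N_Q^*$ be its dual. By (3.2), the spikes of $Q$ are short in the dual norm:

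$$N_Q^*(a_j)\le K^{-1/q}\le\tfrac18. \tag{3.4}$$

**Lemma 3** *Under conditions (3.3), there is a collection of at least $2^{nm/2-2}$ admissible forms with the following property. For every ordered pair of distinct members $Q,Q'$, some spike $a'$ of $Q'$ satisfies $N_Q^*(a')>\frac14$.*

*Proof* Urysohn's inequality [2] states that a convex body whose support function has spherical mean at most $w$ has volume at most $w^n$ times that of the unit ball. The body $\{N_Q^*\le\frac14\}$ has support function $N_Q/4$, whose spherical mean is at most $\frac12$. Since this body contains the origin, it covers at most a fraction $2^{-n}$ of the unit sphere.

Draw $\lceil2^{nm/2-2}\rceil$ forms independently, each conditioned on being admissible. By Lemma 2, a given ordered pair violates the required property with probability at most $2\cdot2^{-nm}$. The sum of these probabilities is less than one. Forms with this property are distinct by (3.4). □

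**Theorem 2** *Let $p\ge4$, let $n$ be large enough in terms of $p$, and let $\Lambda\ge n^q$. Then*

$$S_p(n,\alpha,\Lambda)\ge\frac{c\,n^q}{\alpha^{2q-2}\ln(2\alpha)},\qquad 1\le\alpha\le n^{\frac{q-2}{2q-2}}. \tag{3.5}$$

*Proof* Take $K=\max\{K_0,(2^{13}\alpha)^{q-1}\}$ and the largest integer $m$ allowed by (3.3). In our range, $m\ge cn/\ln n$, so $nm/2-2$ is at least the right-hand side of (3.5).

For each form $Q$ from Lemma 3, the function $\omega=Q+d_{p+1}$ belongs to $\mathcal W_p$. On the unit ball it is at most $2+Km\le\Lambda$. It remains to show that these functions receive different strings.

Let $s$ be a unit vector, and put $\tau=N_Q^*(s)/4\le1$. Choose $h$ with $N_Q(h)=\tau$ and $\langle s,h\rangle=\tau N_Q^*(s)$. Since $\omega(h)\le2\tau^2$, we obtain

$$\Delta_\omega(s)\ge\tfrac18N_Q^*(s)^2. \tag{3.6}$$

Suppose that $Q$ and $Q'$ receive the same string. Choose their respective spikes $a$ and $a'$ so that

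$$N_{Q'}^*(a)>\tfrac14,\qquad N_Q^*(a')>\tfrac14. \tag{3.7}$$

Changing the sign of $a'$ if necessary, assume that $\langle a,a'\rangle\ge0$. For $s=(a+a')/\|a+a'\|$, the preconditioner returns the same direction $h$ for both models. It gives a positive decrease, so we can rescale it to have $\langle s,h\rangle=1$.

Then $\langle a,h\rangle+\langle a',h\rangle\ge1$. By symmetry, assume that $\langle a,h\rangle\ge\frac12$. For $\omega=Q+d_{p+1}$, inequality (3.2) gives

$$\Delta_\omega(s)\le\alpha\Delta_\omega(s,h)\le\alpha\max_\tau\{\tau-K(\tau/2)^q\}\le4\alpha K^{-\frac1{q-1}}\le2^{-11}.$$

By (3.6), $N_Q^*(s)\le\frac1{16}$. Together with (3.4), this yields $N_Q^*(a')\le2N_Q^*(s)+N_Q^*(a)\le\frac14$, which contradicts (3.7). □

## 4 Derivatives of convex polynomials

To match Theorem 2, we must control the Frobenius norms of the higher derivatives. In this section, $F$ is a convex polynomial of degree at most $r$, where $r\ge2$ is even, and constants depend only on $r$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and put

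$$H=\nabla^2F(g),\qquad \bar H=\mathsf EH.$$

**Lemma 4** *For every $n\times n$ matrix $X$,*

$$\mathsf E\langle HXg,Xg\rangle\le C\operatorname{tr}\big(\bar H(XX^T+X^TX)\big). \tag{4.1}$$

Positive semidefiniteness alone is not enough here: the inequality fails for the matrix $gg^T$ and $X=I$.

*Proof* Let $T=\mathsf ED^4F(g)$. Gaussian integration by parts gives

$$\mathsf E\langle HXg,Xg\rangle=\operatorname{tr}(\bar HXX^T)+\sum_{a,b,i,j}T_{aibj}X_{ai}X_{bj}.$$

Since $T$ is symmetric, we can replace $X$ in the last sum by $Y=\frac12(X+X^T)$. Note that $Y^2\preceq\frac12(XX^T+X^TX)$. After a rotation, $Y=\operatorname{diag}(y)$. With $\mu_i=\bar H_{ii}$, it remains to prove that

$$\Big|\sum_{i,j}T_{iijj}y_iy_j\Big|\le C\sum_i\mu_iy_i^2. \tag{4.2}$$

For $\sigma\in[-1,\infty)^n$, let $\zeta$ be a centered Gaussian vector with covariance $I+\operatorname{diag}(\sigma)$. Define $\varphi(\sigma)=\mathsf EF(\zeta)-\mathsf EF(g)$. This is a polynomial of degree at most $r/2$, and

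$$\partial_i\varphi(\sigma)=\tfrac12\mathsf E\,\partial_i^2F(\zeta)\ge0,\qquad \partial_i\varphi(0)=\tfrac12\mu_i,\qquad \partial_i\partial_j\varphi(0)=\tfrac14T_{iijj}.$$

For an index set $J$, denote its indicator by $1_J$, and put $\mu(J)=\sum_{i\in J}\mu_i$. Let $g_J$ be the projection of $g$ onto the coordinates in $J$. By convexity,

$$\varphi(-1_J)=\mathsf EF(g-g_J)-\mathsf EF(g)\ge-\mathsf E\langle\nabla F(g),g_J\rangle=-\mu(J).$$

Thus $|\varphi(a1_J)|\le\mu(J)$ for $a\in[-1,0]$. Consequently,

$$\varphi(a1_J)\le Ca^{r/2}\mu(J),\qquad a\ge1. \tag{4.3}$$

Applying $F(g+u+v)\le\frac12F(g+2u)+\frac12F(g+2v)$ to independent Gaussian vectors, we also get

$$\varphi(\sigma+\sigma')\le\tfrac12\varphi(4\sigma)+\tfrac12\varphi(4\sigma'),\qquad\sigma,\sigma'\ge0. \tag{4.4}$$

Let $v,w\in[-1,1]^n$ be supported in sets $J\subseteq J'$, respectively. We claim that

$$|D^2\varphi(0)[v,w]|\le C\mu(J)^{\frac12+\frac1r}\mu(J')^{\frac12-\frac1r}. \tag{4.5}$$

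Splitting $v$ into its positive and negative parts, we may assume that $v\ge0$. The polynomial $\psi(b)=D\varphi(bw)[v]$ is nonnegative on $[-1,1]$, and $\psi(0)\le\mu(J)$. Let $\Psi$ be its maximum on this interval. Since $|\psi''|\le C\Psi$ there, we have $b|\psi'(0)|\le\psi(0)+C\Psi b^2$ for $0\le b\le1$. Hence

$$|\psi'(0)|\le C\sqrt{\psi(0)\Psi}. \tag{4.6}$$

This proves (4.5) if $\mu(J)=0$. Otherwise, put $a_0=(\mu(J')/\mu(J))^{2/r}\ge1$. For $0\le a\le a_0$ and $|b|\le1$, monotonicity of $\varphi$ and (4.3), (4.4) give

$$-\mu(J')\le\varphi(av+bw)\le\varphi(a_01_J+1_{J'})\le C\mu(J').$$

Bounding the derivative of this polynomial in $a$ at zero, we get $\Psi\le C\mu(J')/a_0$. Now (4.5) follows from (4.6).

Finally, write $y=\sum_{k\in\mathbb Z}2^{-k}v_k$, where $2^{-k}v_k$ retains the coordinates with $2^{-k-1}<|y_i|\le2^{-k}$. The vector $v_k$ is supported in $J_k=\{i:|y_i|>2^{-k-1}\}$, and these sets increase with $k$. The numbers $\nu_k=4^{-k}\mu(J_k)$ satisfy $\sum_k\nu_k\le\frac{16}3\sum_i\mu_iy_i^2$. By (4.5),

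$$|D^2\varphi(0)[y,y]|\le C\sum_{k\le l}2^{-\frac{2(l-k)}r}\nu_k^{\frac12+\frac1r}\nu_l^{\frac12-\frac1r}\le C\sum_{k\le l}2^{-\frac{2(l-k)}r}(\nu_k+\nu_l)\le C\sum_k\nu_k.$$

This proves (4.2). □

**Theorem 3** *Let $F$ be a convex polynomial of degree at most $r$ with $\mathsf E\nabla^2F(g)\preceq I$. Then*

$$\|\mathsf ED^kF(g)\|_F\le C\sqrt n,\qquad 2\le k\le r.$$

*Proof* Write $g=(g_1+\dots+g_r)/\sqrt r$, where the $g_j$ are independent standard Gaussian vectors. We first show that, for $j\le r$, every vector $P$ depending multilinearly on $g_1,\dots,g_j$ satisfies

$$\mathsf E\langle HP,P\rangle\le C\,\mathsf E\|P\|^2. \tag{4.7}$$

For $j=0$ this is the assumption. For $j\ge1$, write $P=Xg_j$, where the matrix $X$ is multilinear in $g_1,\dots,g_{j-1}$. Condition on all $g_i$ with $i\ne j$. Apply Lemma 4 to the polynomial $g_j\mapsto rF(g)$, whose Hessian is $H$. This gives

$$\mathsf E\langle HP,P\rangle\le C\,\mathsf E\operatorname{tr}\big(H(XX^T+X^TX)\big).$$

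By the induction hypothesis for the columns and rows of $X$, the right-hand side is at most $C\,\mathsf E\|X\|_F^2=C\,\mathsf E\|P\|^2$.

Now let $T=\mathsf ED^kF(g)$ and $P=T[g_1,\dots,g_{k-2},e_i,\cdot]$. Then $\mathsf E\|P\|^2=\|T[e_i]\|_F^2$. Integration by parts, the Cauchy–Schwarz inequality and (4.7) yield

$$r^{-\frac{k-2}2}\|T[e_i]\|_F^2=\mathsf E\langle HP,e_i\rangle\le\big(\bar H_{ii}\,\mathsf E\langle HP,P\rangle\big)^{1/2}\le C\|T[e_i]\|_F.$$

Thus $\|T[e_i]\|_F^2\le C$. It remains to sum over $i$. □

## 5 Nearly optimal preconditioners: construction details

We first choose coordinates in which Theorem 3 applies. The idea of maximizing a determinant is due to Lewis [7].

**Lemma 5** *Let $F$ be an even convex polynomial of degree at most $r$, with $F(0)=0$ and $F(h)>0$ for $h\ne0$. For every $t>0$ there is an invertible matrix $A$ such that $G(z)=F(Az)$ satisfies*

$$\mathsf EG(g)\le t,\qquad \|D^kG(0)\|_F\le\frac{Ct}{\sqrt n}\quad(k\ge2),\qquad \|z\|^2\le Cn\Big(1+\frac{G(z)}t\Big)\quad(z\in\mathbb R^n). \tag{5.1}$$

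*Proof* Put $\bar F(h)=\sum_{j=1}^{r+1}F(jh)$. Let $A$ maximize $|\det A|$ on the compact set $\{A:\mathsf E\bar F(Ag)\le t\}$, and let $\bar G(z)=\bar F(Az)$. The matrix $A$ is invertible and the constraint is active. The optimality condition and integration by parts give

$$\mathsf E\nabla^2\bar G(g)=\mathsf E\nabla\bar G(g)g^T=\mu I.$$

Taking traces and using (1.3), we get $t\le\mu n\le Ct$.

Theorem 3 applies to each polynomial $z\mapsto G(jz)/\mu$. Hence $\|\mathsf ED^kG(\tau g)\|_F\le C\mu\sqrt n$ for $\tau=1,\dots,r+1$. The tensor on the left is a polynomial in $\tau$ of degree at most $r$. Extrapolation to $\tau=0$ proves the second inequality in (5.1). The third follows from

$$\mu\|z\|^2=\mathsf ED^2\bar G(g)[z]^2\le C\,\mathsf E\max_{|\tau|\le1}\bar G(g+\tau z)\le C\big(\mathsf E\bar G(2g)+\bar G(2z)\big)\le C(t+G(z)).\qquad\square$$

Denote by $F_{\le q}$ the sum of the terms of $F$ of degree at most $q$.

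**Lemma 6** *In the setting of Lemma 5, assume that $t$ is known and that $\|A\|,\|A^{-1}\|\le\Lambda^C$, where $\Lambda\ge n\ge2$. For every integer $b\ge1$, a string of $C(b+n^2\ln\Lambda)$ bits suffices to specify a polynomial $U$ with*

$$F_{\le q}(h)\le U(h)\le F_{\le q}(h)+\frac{Ct}{\sqrt b}\big(1+\|A^{-1}h\|^q\big). \tag{5.2}$$

*If $F$ is a form of degree $q$, then $U$ can be chosen as such a form.*

*Proof* Rounding $A$ to $C\ln\Lambda$ bits per entry gives a matrix $\tilde A=A(I+X)$ with $\|X\|\le\frac12$. By (5.1),

$$F_{\le q}(\tilde Az)=\sum_{k=2,4,\dots,q}T_k[z]^k,\qquad \|T_k\|_F\le Ct/\sqrt n.$$

We use the dual Sudakov inequality [2,13]. For any seminorm $|\cdot|$, a Euclidean ball of radius $R$ has an $\epsilon$-net in this seminorm of cardinality at most $\exp(C(R\,\mathsf E|W|/\epsilon)^2)$, where $W$ is standard Gaussian.

Take $|T|=\max_{\|z\|\le1}|T[z]^k|$. A union bound over a net of the sphere gives $\mathsf E|W|\le C\sqrt n$. Thus $b$ bits specify a tensor $\tilde T_k$ with $|T_k-\tilde T_k|\le\epsilon=Ct/\sqrt b$. Set

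$$U(\tilde Az)=\sum_k\big(\tilde T_k[z]^k+\epsilon\|z\|^k\big).$$

Then (5.2) holds because $\|\tilde A^{-1}h\|\le2\|A^{-1}h\|$. For a form of degree $q$, keep only the term $k=q$. □

**Theorem 4** *Let $p\ge4$, $n\ge2$ and $\Lambda\ge n^q$. There is a constant $\alpha_0$, depending only on $p$, such that*

$$S_p(n,\alpha,\Lambda)\le\frac{C\,n^q\ln^2\Lambda}{\alpha^{2q-2}},\qquad \alpha_0\le\alpha\le n^{\frac{q-2}{2q-2}}. \tag{5.3}$$

*Proof* Let $h_*$ attain $\Delta_\omega(s)$ for a unit vector $s$. By (1.3), $\omega(h)\le C\Lambda\|h\|^2$ on the unit ball. Also, $c\,d_{p+1}(h_*)\le\omega(h_*)\le\|h_*\|$. Therefore

$$c/\Lambda\le\Delta_\omega(s)\le\langle s,h_*\rangle\le C.$$

Hence there is a fixed list of $O(\ln\Lambda)$ powers of two, all in $[c/\Lambda,C]$, which always contains a number $t$ with

$$t/2\le\langle s,h_*\rangle\le t. \tag{5.4}$$

We store an upper bound for $\omega$ for each $t$ in this list.

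Write $\frac12(\omega(h)+\omega(-h))=e(h)+d_{p+1}(h)$, where $e$ is an even polynomial of degree at most $q$. Put $R=t^{1/(p+1)}$ and

$$F(h)=e(h)+pt\big(\|h/R\|^2+\|h/R\|^{q+2}\big).$$

Since $q\ge p-1$, the Hessian of the added term dominates $p\|h\|^{p-1}I\succeq\nabla^2d_{p+1}(h)$. Thus $F$ is an even convex polynomial, and $F\ge e+d_{p+1}\ge\omega/2$.

Take $A$ from Lemma 5. If $\omega(h)\le t$, then $|e(h)|\le Ct$ and $\|h\|\le CR$. In view of (5.1),

$$\omega(h)\le t\quad\Longrightarrow\quad F(h)\le Ct,\quad\|A^{-1}h\|\le C\sqrt n. \tag{5.5}$$

This applies to all $h$ with $\|h\|\le c/\Lambda$, so $\|A^{-1}\|\le C\sqrt n\Lambda$. The inequality $\mathsf EF(Ag)\le t$ gives $\|A\|\le R\le C$. We can therefore store the polynomial $U$ of Lemma 6. The function $U_t(h)=2U(h)+2pt\|h/R\|^{q+2}$ satisfies

$$\omega(h)\le U_t(h)\le2F(h)+\frac{Ct}{\sqrt b}\big(1+\|A^{-1}h\|^q\big). \tag{5.6}$$

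Given $s$, the preconditioner maximizes $\langle s,h\rangle-U_t(h)$ over $h$ and over the listed values of $t$. It returns the maximizing $h$. By (5.6), the true decrease is at least this maximum.

To estimate it, choose $t$ as in (5.4), so that $\omega(h_*)\le t$ and $\Delta_\omega(s)\le t$. Put $\tau=4/\alpha$. For $\alpha_0\ge4$ we have $n^{-1/2}\le\tau\le1$. By (1.3), (5.5) and (5.6),

$$\langle s,\tau h_*\rangle-U_t(\tau h_*)\ge t\Big(\frac\tau2-C\tau^2-\frac{C\tau^qn^{q/2}}{\sqrt b}\Big).$$

Take $b=\lceil C_1\tau^{2q-2}n^q\rceil$. If $\alpha_0$ and $C_1$ are large enough, the right-hand side is at least $t\tau/4\ge\Delta_\omega(s)/\alpha$.

The record has $C(b+n^2\ln\Lambda)\ln\Lambda$ bits. Since $n^q/\alpha^{2q-2}\ge n^2$, we obtain (5.3). □

The same lemmas determine the cost of approximating the values of a convex form.

**Corollary 1** *Let $q\ge4$ be even, let $n$ be large enough in terms of $q$, and let $\Lambda\ge n^q$ and $2\le\kappa\le n^{q/2-1}$. Consider convex forms $Q$ of degree $q$ with $\Lambda^{-1}\le Q\le\Lambda$ on the unit sphere. Let $S$ be the least number of bits that suffices to specify, for each such form, a function $U$ with $Q\le U\le\kappa Q$. Then*

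$$\frac{c\,n^q}{\kappa^2\ln\kappa}\le S\le C\Big(\frac{n^q}{\kappa^2}+n^2\ln\Lambda\Big).$$

*Proof* Use Lemma 3 with $K=\max\{K_0,4^q\kappa\}$ and the largest possible $m$. If $Q$ and $Q'$ share the function $U$, then $Q'\le\kappa Q$. By (3.2), every spike $a'$ of $Q'$ then satisfies $N_Q^*(a')\le(\kappa/K)^{1/q}\le\frac14$. Hence distinct members of the collection need distinct strings.

For the upper bound, apply Lemmas 5 and 6 with $F=Q$ and $t=1$. The required bounds on $A$ and $A^{-1}$ follow from (5.1). On the set $\{Q=1\}$ we get $1\le U\le1+Cn^{q/2}/\sqrt b$. Take $b=\lceil C_1n^q/\kappa^2\rceil$ with large $C_1$, and use homogeneity. □

## 6 Discussion

Order three is the last order at which a record of the size of the Hessian guarantees a dimension-free fraction of the optimal decrease. Beyond it, the necessary memory grows by a factor $n^2$ at every even order. The next odd order adds nothing, up to logarithms and a constant in the quality of the step. With $\Lambda=n^{O(1)}$ and $p\in\{4,5\}$, Theorems 2 and 4 give the trade-off $n^4/\alpha^6$, which runs from the full quartic tensor down to a single matrix.

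These statements have definite limits. Theorem 2 concerns one direction, computed from a record that must work for every gradient. It does not bound the number of iterations of a method that repeatedly accesses the derivatives. Its difficult examples are dense polynomials, and structured objectives may allow smaller records. Theorem 4 makes no claim about the time needed to encode the model or to compute the direction.

Two questions remain open. We do not know whether the count (2.1) is attained for odd $p\ge5$. We also do not know whether the memory bound (5.3) can be achieved by a preconditioner whose application costs about as much as reading its record.
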